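# Selective inference without selective dominance: optimal randomized proxies for p-values

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective inference asks for tests that keep their level given that the hypothesis was chosen from the data. Sood (2024) showed that one explicit correction achieves this for every known selection rule, provided the p-value is selectively dominant, which in essence means that its null density is non-decreasing. In this paper, we obtain the same finite-sample error control without that assumption by letting selection act on a randomized proxy for the p-value, and we determine how far the proxy must move. For p-values assumed only to be valid given the other variables used in selection, we characterize exactly the non-decreasing functions $h$ for which a single randomization works for all such p-values and never exceeds $h(p)$. Near zero, inflation by $\log^{1+c}(1/p)$ is attainable for every $c>0$, and inflation by $\log(1/p)$ is not. We then treat p-values whose joint null law with $d$ other variables in $[0,1]$ lies within a known Kolmogorov distance $\Delta$ of a selectively dominant law. Here the least worst-case probability of moving by more than $\eta$ is asymptotically $2\Delta/\eta^{d+2}$, when $d$ is fixed and both $\eta$ and this quantity tend to zero. Finally, if large p-values may be vetoed after selection, a constant inflation suffices for all valid p-values, and the infimum of the possible constants is $e$.

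## 1 Introduction

A hypothesis that is tested only because it looked promising needs a corrected p-value. Sood (2024, Theorem 1) gave a correction that applies to any known selection rule. Its one requirement, selective dominance, holds for many classical exact tests. It can fail for p-values built from tail bounds or union bounds, and it does not follow from a central limit theorem.

In this paper, we extend the correction to such p-values. The statistician draws a randomized proxy for the p-value, selects using the proxy, and applies Sood's formula to it. We (1) construct proxies that need no knowledge of the null distribution beyond validity or an approximation bound, and (2) prove that no other randomization of the same inputs has a better worst-case guarantee.

### 1.1 Motivation

Suppose $X_1,\dots,X_n$ are independent observations in $[0,1]$, and we test whether their means are all at most $1/2$. By Markov's inequality,
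$$p=\min\Big\{1,\ 1\Big/\prod_{i=1}^n(2X_i)\Big\}$$
is a valid p-value. Suppose also that the study is published only if $p\le\alpha=0.05$.

For a selectively dominant p-value, a reader can account for this by rejecting when $p\le\alpha^2$. Here that rule fails completely. If the observations are nine fair coin flips, then $p$ is either $1$ or $2^{-9}<\alpha^2$, so every published study is declared significant.

No other correction solves the problem. For each $x\in(0,\alpha]$, the p-value that equals $x$ with probability $x$ and $1$ otherwise is valid, and given publication it always equals $x$. A test based on $p$ that has conditional level $\alpha$ for all valid p-values must therefore reject with probability at most $\alpha$ at every such $x$. It does no better than ignoring the data.

An extension of Sood's theorem to all valid p-values must thus change what the selection rule sees. Showing it an independent uniform variable would restore error control and destroy all power. Our question is how small the change can be.

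### 1.2 Our contributions

We let selection depend on $p$ only through a **proxy** $Y$, drawn from a fixed Markov kernel given $p$. The selection rule is known but otherwise arbitrary, and may also use side information $Z$. All our error guarantees hold in finite samples, conditionally on selection, however rare selection is. They concern tests of a given null, and we do not construct confidence regions.

**Valid p-values** (Section 2)**:** Assume only that $p$ is valid given $Z$. For every non-decreasing $h$ we define an explicit cost $\kappa(h)$. We prove that some kernel with $Y\le h(p)$ makes Sood's correction valid, for all such p-values and all selection rules, if and only if $\kappa(h)\le1$. Near zero the criterion reduces to $\int_0 dx/h(x)<\infty$. The best constant in the guarantee $Y\le C\max(p,p_0)$ is $e\log(1/p_0)-e\log\log(1/p_0)+O(1)$ as $p_0\to0$.

**Approximately dominant p-values** (Section 3)**:** Assume only that the joint null distribution function of $(p,Z)\in[0,1]^{1+d}$ is within a known $\Delta$ of one under which $p$ is selectively dominant given $Z$. The p-value need not be valid, even marginally, and Sood's setting is the case $\Delta=0$. We give a proxy for the pair $(p,Z)$ that restores error control. For fixed $d$, its accuracy is asymptotically optimal, including the constant.

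**Inference with a veto** (Section 4)**:** Suppose the statistician may look at $p$ after selection and decline to reject when $p>\tau$, for a fixed $\tau\le1/(1+e)$. Then inflation by $e/(1-\tau)$ is enough for every p-value that is valid given $Z$. No kernel attains a constant below $e$.

### 1.3 Related work

Our starting point is Sood (2024), which builds on the conditional approach of Fithian et al. (2014) and Lee et al. (2016). Neufeld et al. (2026) review the field. The link between monotone densities and dominance under all conditioning is classical (Whitt, 1980; Keilson and Sumita, 1982). Corrections for threshold selection under shape assumptions on the null appear in Zhao et al. (2019), Ellis et al. (2020), and Hung and Fithian (2020). The usual randomization of a discrete p-value (Geyer and Meeden, 2005) requires a known reference distribution, which we do not have.

The idea of randomizing before selection comes from Tian and Taylor (2018); see also Rasines and Young (2023). Outside parametric models their guarantees are asymptotic. The closest recent work is Bakshi et al. (2026), who prove asymptotic conditional validity for randomized top-$k$ selection with asymptotically linear statistics, with no restriction on the selection probability. Section 3 assumes a known approximation bound, and in return gives finite-sample validity for every selection rule, with a matching lower bound.

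We also borrow ideas from other areas. Large p-values act as decoys for small ones in knockoffs and p-value masking (Barber and Candès, 2015; Lei and Fithian, 2018). The integral $\int dx/h(x)$ governs the conversion of p-values to e-values (Shafer et al., 2011; Vovk and Wang, 2021). Geometric rounding, and the constant $e$ that comes with it, are familiar from online bidding (Chrobak et al., 2008).

## 2 Selectively dominant proxies

In this section we define proxies, characterize how accurate they can be when the p-value is merely valid, and give two examples. All proofs are in Appendix A. We write $\delta_x$ for the point mass at $x$, and $U$ for a $\mathrm{Unif}([0,1])$ variable independent of the data.

### 2.1 Proxies and error control

A p-value $p$ is **valid given $Z$** if $P(p\le t\mid Z)\le t$ almost surely, for all $t\in[0,1]$ and all null distributions $P$. Such a p-value is almost surely positive under the null.

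A **proxy** is a variable $Y\in[0,1]$ drawn from a Markov kernel $K(\cdot\mid p)$ using independent randomness. Given the data and this randomness, we select the hypothesis, written $S=1$, with probability $s(Y,Z)$. The **selection function** $s$ is any known measurable function with values in $[0,1]$. Sood's correction is
$$F_s(y,z)=\frac{\int_0^y s(x,z)\,dx}{\int_0^1 s(x,z)\,dx},\tag{1}$$
which we set to $1$ if $y\ge1$ or the denominator vanishes. A statistic $q$ is **selectively valid** if, under every null distribution,
$$P(q\le t,\ S=1\mid Z)\le t\,P(S=1\mid Z)\quad\text{a.s., for all }t\in[0,1].\tag{2}$$
This implies $P(q\le t\mid S=1)\le t$ whenever $P(S=1)>0$.

**Definition 1 (Dominance and universal kernels).** We call $Y$ **dominant given $Z$** if, under every null distribution, its conditional law given $Z$ almost surely has a non-decreasing density. A kernel is **universal** if its proxy is dominant given $Z$ whenever $p$ is valid given $Z$.

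The next lemma is essentially Theorems 1 and 2 of Sood (2024). We need the converse without the continuity assumption made there.

**Lemma 1 (Dominance and error control).** *If $Y$ is dominant given $Z$, then $F_s(Y,Z)$ is selectively valid for every $s$. Conversely, suppose $F_s(Y,Z)$ is selectively valid for every $s$. Then the conditional null law of $Y$ given $Z$, restricted to $[0,1)$, almost surely has a non-decreasing density.*

### 2.2 Characterizing the attainable proxies

A useful proxy keeps small p-values small. Fix a non-decreasing function $h:(0,1]\to(0,1]$ with $h(1)=1$. We say that a kernel satisfies $Y\le h(p)$ if $K([0,h(x)]\mid x)=1$ for all $x\in(0,1]$. The corrected p-value is then at most $F_s(h(p),Z)$.

Let $\rho(x)=1/h(x)-1$, and take a finite set $A\subset\{x:h(x)<1\}$. Split $A$ into consecutive blocks, numbered $1,\dots,R$ from left to right, and let $a_r$ and $b_r$ be the least and greatest points of block $r$. Define
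$$\kappa_A(h)=\min_{\text{splittings}}\ \sum_{r=1}^R\frac{b_r\,\rho(a_r)}{(1-b_1)\cdots(1-b_r)},\qquad \kappa(h)=\sup_A\kappa_A(h),\tag{3}$$
with $\kappa_\emptyset(h)=0$.

**Theorem 1 (Error control for every valid p-value).** *For $h$ as above, the following are equivalent.*

1. *Some kernel satisfies $Y\le h(p)$ and makes $F_s(Y,Z)$ selectively valid for every $p$ that is valid given $Z$ and every selection function $s$.*
2. *Some universal kernel satisfies $Y\le h(p)$.*
3. $\kappa(h)\le1$.

*Moreover, for a finite set $A\subset\{h<1\}$, there is a universal kernel with $Y\le h(x)$ whenever $p\le x$ and $x\in A$ if and only if $\kappa_A(h)\le1$.*

For finite $A$ the kernel is explicit. Take a splitting that attains the minimum in (3), and set
$$v_r=h(a_r),\qquad \Pi_r=\prod_{i\le r}\frac1{1-b_i},\qquad \Psi(y)=\sum_{r=1}^R\frac{b_r\Pi_r}{v_r}\,(y-v_r)_+ .$$
Put $b_0=0$ and $b_{R+1}=v_{R+1}=1$. When $p\in(b_{r-1},b_r]$, let $Y\in[0,v_r]$ solve
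$$\Psi(Y)+c_rY=U,\qquad\text{where } c_r=\frac{1-\Psi(v_r)}{v_r}.\tag{4}$$
The p-values in the $r$th cell make the density of $Y$ drop at $v_r$. The kink of $\Psi$ at $v_r$ makes the larger p-values contribute a rise that offsets the worst possible drop.

Our first corollary identifies the attainable rates near zero. Its negative half applies even to proxies that meet the bound only with a small fixed probability.

**Corollary 1 (An integral test).** *Let $h$ be as above. If $\int_0^1dx/h(x)<\infty$, then for some $\tau>0$ there is a universal kernel with $Y\le h(p)$ whenever $p\le\tau$. If the integral diverges, then for no $\beta,\tau>0$ is there a universal kernel with $K([0,h(x)]\mid x)\ge\beta$ for all $x\in(0,\tau]$.*

Thus $Y\le p\log^{1+c}(1/p)$ is attainable for small $p$ when $c>0$. When $c=0$, not even the median of $Y$ can be bounded in this way. If we only need to resolve p-values down to a floor $p_0$, a constant factor is possible, and Theorem 1 determines it up to a bounded additive error.

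**Corollary 2 (Constant inflation above a floor).** *Let $C>1$, $0<p_0<1/C$, and $L=\log(1/(Cp_0))$. A universal kernel with $Y\le C\max(p,p_0)$ exists if $C\ge eL+6$, and does not exist if $C<eL-e$. Hence, as $p_0\to0$, the infimum of the attainable $C$ is*
$$e\log(1/p_0)-e\log\log(1/p_0)+O(1).$$

### 2.3 Example applications of proxies

**Example 1 (Conventional significance levels).** Suppose we want $p\le x$ to imply $Y\le Cx$ for $x\in\{0.001,0.01,0.05\}$. For $C\le3$, any block containing two of these levels costs at least $5(0.97)/3>1$ in (3). Three singleton blocks cost $(\Pi_1+\Pi_2+\Pi_3)/C-(\Pi_3-1)$. The smallest attainable factor is therefore exactly
$$C=\frac{\Pi_1+\Pi_2+\Pi_3}{\Pi_3}=0.95\cdot0.99+0.95+1=2.8905 .$$
If studies are published when $Y\le\alpha$, then rejecting when $Y\le\alpha^2$ has conditional level $\alpha$ for every valid p-value, including the one in Section 1.1.

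**Example 2 (Inference on winners).** Let $p_1,\dots,p_n$ be independent, each valid for its own null. Draw independent proxies $Y_i$ from a universal kernel, and let $W$ index the smallest. If the $j$th null is true, then $Y_j$ is dominant given $Z=Y_{-j}$. The selection function $s(y,z)=I(y<\min_kz_k)$ gives the corrected p-value $Y_{(1)}/Y_{(2)}$. Rejecting the winning null when $Y_{(1)}\le\alpha Y_{(2)}$ thus has level $\alpha$ given $W$.

The hybrid, closed, and Fisher-type tests of Sood (2024) assume only independence and selective dominance, so they apply to the $Y_i$ as well.

## 3 Approximately dominant p-values

In this section we consider p-values that are close to dominant, for which a much smaller perturbation suffices. A normal approximation usually controls the joint distribution function of $(p,Z)$, and says nothing about the conditional density of $p$ given $Z$. We therefore assume only the former kind of control. Let $Z\in[0,1]^d$, where $d=0$ means that there is no side information.

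**Definition 2 (Approximate dominance).** The pair $(p,Z)$ is **$\Delta$-dominant** if, under each null distribution, its joint distribution function is uniformly within $\Delta$ of that of some law on $[0,1]^{1+d}$ whose first coordinate has a non-decreasing conditional density given the others. This law may depend on the null distribution and need not be known.

We now draw a proxy $(Y,\tilde Z)\in[0,1]^{1+d}$ for the whole pair and select with probability $s(Y,\tilde Z)$. Selective validity means (2) with $\tilde Z$ in place of $Z$. A kernel is **$(\eta,\varepsilon)$-accurate** if, for every input, the output is within sup-norm distance $\eta$ of the input with probability at least $1-\varepsilon$.

Given $\Delta\ge0$ and $\eta\in(0,1)$, define $N$, $M$ and $\varepsilon$ by
$$N=\lceil1/\eta\rceil,\qquad M=\lceil1/(2\eta)\rceil,\qquad \frac{\varepsilon}{1-\varepsilon}=2\Delta N(N-1)(2M)^d.\tag{5}$$
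Cut $[0,1]$ into $N$ equal intervals and $[0,1]^d$ into $M^d$ equal cubes, assigning boundary points to the lower cell. The proxy is drawn in three steps.

1. Record the index $J$ of the interval containing $p$ and the cube $B$ containing $Z$.
2. With probability $\varepsilon$, replace $(J,B)$ by an independent draw that gives each pair $(j,B')$ probability proportional to $j-1$.
3. Draw $Y$ uniformly from interval $J$, and let $\tilde Z$ be the center of $B$.

**Theorem 2 (Error control under approximate dominance).** *This kernel is $(\eta,\varepsilon)$-accurate, and it makes $F_s(Y,\tilde Z)$ selectively valid for every $\Delta$-dominant pair and every selection function $s$.*

*Let $\varepsilon^*(\Delta,\eta)$ be the infimum of the $\varepsilon$ for which some $(\eta,\varepsilon)$-accurate kernel has this validity property. If $d$ is fixed, $\Delta>0$, $\eta\to0$ and $\Delta/\eta^{d+2}\to0$, then*
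$$\varepsilon^*(\Delta,\eta)=(2+o(1))\,\frac{\Delta}{\eta^{d+2}},$$
*so the value in (5) is asymptotically optimal.*

Balancing $\varepsilon$ and $\eta$ gives a perturbation of size asymptotic to $(2\Delta)^{1/(d+3)}$. This vanishes as we approach the setting of Sood's theorem, where no perturbation is needed.

**Example 3 (Non-Gaussian means).** Let $X_1,\dots,X_n\in\mathbb R^{d+1}$ be i.i.d. with mean $\mu$, identity covariance, and $E\|X_1-\mu\|^3\le m_3$ for a known $m_3$. The coordinates may be discrete and dependent. Form $(p,Z)$ by applying $1-\Phi$ to each coordinate of $\sqrt n\,\bar X$, and test whether the first coordinate of $\mu$ is at most zero.

For Gaussian data, $p$ is independent of $Z$ and has a non-decreasing null density. By Raič (2019), the laws of $\sqrt n(\bar X-\mu)$ and $N(0,I_{d+1})$ differ on convex sets by at most
$$\Delta=\big(42(d+1)^{1/4}+16\big)\,m_3/\sqrt n .$$
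So $(p,Z)$ is $\Delta$-dominant. Theorem 2 gives error control at every sample size and for every selection rule, with a perturbation of order $n^{-1/(2d+6)}$ for fixed $d$ and $m_3$. Our optimality statement is for the whole class in Definition 2, and methods specific to sample means may perturb less.

## 4 Inference with a veto

In this section we return to p-values that are merely valid. The logarithm in Corollary 1 is the cost of applying (1) to the proxy with no further information. It disappears if we may consult $p$ after selection.

Fix $0<\tau\le1/(1+e)$ and define
$$(Y,q)=\begin{cases}\big(p\,e^U/(1-\tau),\ F_s(Y,Z)\big)&\text{if }p\le\tau,\\[2pt] (U,\ 1)&\text{if }p>\tau.\end{cases}\tag{6}$$
A p-value above $\tau$ is shown to the selection rule as a uniform decoy. The decoy can be selected, but its rejection is vetoed.

**Theorem 3 (The optimal constant with a veto).** *If $p$ is valid given $Z$, then $q$ in (6) is selectively valid for every selection function $s$, and*
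$$q\le F_s\Big(\frac{e\,p}{1-\tau},\,Z\Big)\quad\text{whenever }p\le\tau.$$

*Conversely, fix any kernel and any $C>0$ and $\tau\in(0,1)$, and suppose there is no side information. If, for every valid $p$ and every $s$, some selectively valid $q$ satisfies $q\le F_s(Cp)$ on $\{p\le\tau\}$, then $C\ge e$.*

For $\tau=0.05$ the best constant thus lies between $2.71$ and $2.87$. The proxy in (6) need not be dominant, so procedures that assume dominant inputs call for the kernels of Theorem 1.

## A Proofs

### A.1 Proof of Lemma 1

The first claim is the case of the following lemma in which $E$ is the whole sample space. The general case is used for Theorem 3.

**Lemma A.1.** *Fix a null distribution and an event $E$ determined by the data and the proxy's randomness. Suppose that, for almost every $z$, the measures $P(Y\in\cdot\mid Z=z)$ and $P(Y\in\cdot,\,E\mid Z=z)$ have densities $g_z$ and $g_z^E$ satisfying*
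$$g_z^E\le m_z\le g_z$$
*for some non-decreasing $m_z:[0,1)\to[0,\infty)$. Let $q=F_s(Y,Z)$ on $E$ and $q=1$ otherwise. Then (2) holds for every $s$.*

*Proof.* Condition on $Z=z$ and drop $z$ from the notation. Let $\bar s=\int_0^1s$. If $\bar s=0$, then $P(S=1)=\int sg=0$. The case $t=1$ is also trivial.

Otherwise let $y_t=\max\{y:F_s(y)\le t\}$, so that $y_t<1$ and $F_s(y_t)=t$. Then
$$P(q\le t,S=1)=\int_0^{y_t}s\,g^E\le m(y_t)\,t\,\bar s,$$
$$P(q>t,S=1)\ge\int_{y_t}^1s\,g\ge m(y_t)\,(1-t)\,\bar s.$$
Hence $(1-t)P(q\le t,S=1)\le tP(q>t,S=1)$, which rearranges to (2). ∎

For the converse, let $G_z$ be the conditional law of $Y$. For rationals $0\le a<b<c\le1$, apply (2) with $s=I_{[a,c)}$ and $t=(b-a)/(c-a)$. For almost every $z$ and all such triples,
$$G_z([a,b))\le\frac{b-a}{c-a}\,G_z([a,c)).$$
The left-continuous function $y\mapsto G_z([0,y))$ is therefore convex on $[0,1]$. It is non-negative and vanishes at $0$, so it is also continuous at $0$. It is thus the integral of a non-decreasing function. ∎

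### A.2 Proof of Theorem 1

Call a law $P$ on $(0,1]$ valid if $P((0,x])\le x$ for all $x$, and write $PK$ for the law of its proxy. If $p$ is valid given $Z$, almost all its conditional laws are valid. So $K$ is universal exactly when $PK$ has a non-decreasing density for every valid $P$.

**Equivalence of 1 and 2.** Lemma 1 shows that statement 2 implies statement 1. Under statement 1, it shows that for valid $P$ the law $PK$ has a non-decreasing density apart from a possible atom at $1$. Modify the kernel by redrawing $Y$ uniformly whenever $Y=1$. This adds a constant to the density and never increases $Y$, which gives statement 2.

**Sufficiency for finite $A$.** Suppose $\kappa_A(h)\le1$, and take an optimal splitting. If $v_r=v_{r+1}$, merging these two blocks would delete one term of (3) and shrink the later terms. Hence $v_1<\dots<v_R<1$.

Since $\Psi(1)=\kappa_A(h)\le1$, we have $c_1\ge\dots\ge c_{R+1}\ge0$. So (4) defines a kernel, whose distribution function for $p\in(b_{r-1},b_r]$ is
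$$\min\{1,\ \Psi(y)+c_ry\}.\tag{7}$$
If $p\le x$ and $x\in A$ lies in block $r$, then $Y\le v_r\le h(x)$, as required.

For $p$ in cell $r$, the density of $Y$ is $(\Psi'(y)+c_r)I(y<v_r)$. Under any $P$, the density of $Y$ on $(0,1)$ is thus a step function that can jump only at $v_1,\dots,v_R$. With $\Pi_0=1$ we have $b_i\Pi_i=\Pi_i-\Pi_{i-1}$, and therefore
$$v_r\big(\Psi'(v_r-)+c_r\big)=1+v_r\Psi'(v_r-)-\Psi(v_r)=1+\sum_{i<r}b_i\Pi_i=\Pi_{r-1}.$$
If $P$ is valid, the jump at $v_r$ is
$$\frac{b_r\Pi_r}{v_r}P(p>b_r)-\frac{\Pi_{r-1}}{v_r}P(b_{r-1}<p\le b_r)\ \ge\ \frac{b_r}{v_r}\big(\Pi_r(1-b_r)-\Pi_{r-1}\big)=0.$$
So the kernel is universal.

**Necessity for finite $A$.** Write $A=\{x_1<\dots<x_m\}$, $u_i=h(x_i)$, $u_0=0$ and $\rho_i=\rho(x_i)$. Define
$$V_{m+1}=0,\qquad V_j=\min_{j\le l\le m}\frac{x_l\rho_j+V_{l+1}}{1-x_l}.\tag{8}$$
Unrolling the recursion gives $V_1=\kappa_A(h)$.

The weights $w_j=V_j-V_{j+1}$ are non-negative. This is immediate if the minimum in (8) is attained at $l=j$. If it is attained at some $l>j$, use the same $l$ for $V_{j+1}$ and note that $\rho_j\ge\rho_{j+1}$.

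Consider the laws
$$P_j=\frac{\sum_{i\ge j}w_i\delta_{x_i}+\rho_j\delta_1}{V_j+\rho_j},\qquad j=1,\dots,m.$$
For $l\ge j$, (8) gives $V_j-V_{l+1}\le x_l(V_j+\rho_j)$. This says $P_j((0,x_l])\le x_l$, so each $P_j$ is valid.

Now let $K$ be any universal kernel. Because $\delta_1$ is valid, $K(\cdot\mid1)$ has a non-decreasing density $\psi$, which we take to be right-continuous on $[0,1)$. Its Stieltjes measure satisfies
$$\int_{(0,1)}(1-y)\,d\psi(y)=\int_0^1\big(\psi(t)-\psi(0)\big)\,dt\le1.\tag{9}$$
Because $x_i\delta_{x_i}+(1-x_i)\delta_1$ is valid, $K(\cdot\mid x_i)$ has a density $k_i$ that is a difference of two non-decreasing right-continuous functions on $[0,1)$. Writing $K_i(y)=\int_0^yk_i$, integration by parts gives
$$-\int_{(0,y]}t\,dk_i(t)=K_i(y)-y\,k_i(y),\qquad 0<y<1.\tag{10}$$

Suppose $K_i(u_i)=1$ for all $i$. Then $k_i(u_i)=0$ by right-continuity, so (10) equals $1$ at $y=u_i$. Universality applied to $P_j$ gives the inequality of measures
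$$-\sum_{i\ge j}w_i\,dk_i\le\rho_j\,d\psi .$$
Multiply by $y$ and integrate over $(u_{j-1},u_j]$, where $y\rho_j\le1-u_j\le1-y$. Summing over $j$ and using (9),
$$\kappa_A(h)=\sum_iw_i=-\sum_iw_i\int_{(0,u_i]}y\,dk_i(y)\le\int_{(0,1)}(1-y)\,d\psi(y)\le1.$$
This completes the proof for finite $A$. Taking the supremum over $A$ shows that statement 2 implies statement 3.

**Statement 3 implies statement 2.** If $h\equiv1$, take $Y=U$. Otherwise let $D$ be a countable dense subset of $(0,1)$ containing every discontinuity of $h$ in $(0,1)$. Take finite sets $A_n\uparrow D\cap\{h<1\}$, and let $K^{(n)}$ be the kernel (4) for $A_n$.

By (7), $K^{(n)}([0,y]\mid x)$ is non-increasing in $x$. Helly's selection theorem and a diagonal argument give a subsequence along which it converges for every $x$ and every rational $y$. Along this subsequence, $K^{(n)}(\cdot\mid x)$ converges weakly for every $x$. The limits form a kernel $K$.

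The portmanteau theorem gives $K([0,h(x')]\mid x)=1$ whenever $x\le x'\in D$. If $x\in D$, take $x'=x$. For any other $x<1$, let $x'\downarrow x$ and use the continuity of $h$ at $x$. Thus $K$ satisfies $Y\le h(p)$.

For valid $P$, bounded convergence gives $PK^{(n)}\to PK$ weakly. The distribution function of each $PK^{(n)}$ is convex and at most $y$, so the same holds for $PK$ on $[0,1)$. Removing a possible atom at $1$ as before gives a universal kernel. ∎

### A.3 Proof of Corollary 1

Suppose the integral converges. For $\tau<1/2$, let $h_\tau$ equal $h$ on $(0,\tau]$ and $1$ above. Split any finite $A\subset\{h_\tau<1\}$ according to the cells $(2^{-n-1}\tau,2^{-n}\tau]$, $n\ge0$. Then $\sum_rb_r\le2\tau$, so every denominator in (3) is at least $1-2\tau$. Hence
$$\kappa(h_\tau)\le\frac1{1-2\tau}\sum_{n\ge0}\frac{2^{-n}\tau}{h(2^{-n-1}\tau)}\le\frac4{1-2\tau}\int_0^{\tau/2}\frac{dx}{h(x)}.$$
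This is at most $1$ for small $\tau$, and Theorem 1 applies.

Now suppose the integral diverges and a kernel as in the second claim exists, with $\beta\le1$. Since $h(0+)=0$, we may shrink $\tau$ so that $h(\tau)\le\beta/4$. Take $0=x_0<x_1<\dots<x_m=\tau$, put $u_0=0$, and set
$$u_i=\frac{2h(x_i)}\beta\le\frac12,\qquad \rho_i=\frac1{u_i}-1,\qquad w_i=(x_i-x_{i-1})\rho_i.$$
Define $\psi$, $k_i$ and $K_i$ as in Appendix A.2. Let $\nu_i$ be the negative part of $dk_i$, and let $M_i=\int_{(0,u_i]}y\,\nu_i(dy)$. By (10),
$$\frac{\beta}{h(x_i)}-\frac1{u_i}\le\frac{K_i(h(x_i))}{h(x_i)}-\frac{K_i(u_i)}{u_i}=\int_{h(x_i)}^{u_i}\frac{K_i(y)-yk_i(y)}{y^2}\,dy\le\frac{M_i}{h(x_i)}.$$
Thus $M_i\ge\beta/2$.

Fix $j$ and a set $T\subset\{j,\dots,m\}$. Put mass $w_i/\rho_j\le x_i-x_{i-1}$ at $x_i$ for each $i\in T$, and the remaining mass at $1$. This law is valid, so $-\sum_{i\in T}w_i\,dk_i\le\rho_j\,d\psi$. On each cell of a common refinement of the Hahn decompositions of the $dk_i$, choose $T$ to index the measures that are negative there. This yields
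$$\sum_{i\ge j}w_i\nu_i\le\rho_j\,d\psi .$$

Multiply by $y$, integrate over $(u_{j-1},u_j]$ and sum over $j$. By (9), $\sum_iw_iM_i\le1$. Since $\rho_i\ge\beta/(4h(x_i))$, it follows that
$$\sum_i\frac{x_i-x_{i-1}}{h(x_i)}\le\frac8{\beta^2}.$$
Taking the supremum over partitions gives $\int_0^\tau dx/h(x)\le8/\beta^2$, a contradiction. ∎

### A.4 Proof of Corollary 2

Take $h(x)=\min\{1,C\max(x,p_0)\}$, so that $\{h<1\}=(0,1/C)$.

Suppose $C\ge eL+6$. Split a finite $A$ according to the cells $(0,ep_0]$ and $(e^np_0,e^{n+1}p_0]$ for $1\le n<\lceil L\rceil$. There are at most $L+1$ blocks, and each has $b_r\rho(a_r)\le e/C$. Also $\sum_rb_r\le\big(1+\frac e{e-1}\big)/C<3/C$. Hence
$$\kappa(h)\le\frac{e(L+1)}{C-3}\le1.$$

For the lower bound, let $\theta=L/m$ and $A=\{p_0e^{i\theta}:0\le i<m\}$. Since $e^t\ge et$, a block of $n$ points starting at $a$ costs at least
$$\frac{e^{(n-1)\theta}(1-Ca)}C\ge\frac{e^{1-\theta}}C\,n\theta\,(1-Ca)\ge\frac{e^{1-\theta}}C\,\theta\sum_{x\in\text{block}}(1-Cx).$$
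Moreover $\theta\sum_{x\in A}Cx\le\theta/(e^\theta-1)\le1$. Summing over blocks gives $\kappa_A(h)\ge e^{1-\theta}(L-1)/C$. Letting $m\to\infty$ shows that $\kappa(h)\ge e(L-1)/C$, which exceeds $1$ when $C<eL-e$.

Finally, if $C=e\log(1/p_0)-e\log\log(1/p_0)+c$ for a constant $c$, then $C-eL\to c+e$ as $p_0\to0$. The asymptotic formula follows, since attainability is monotone in $C$. ∎

### A.5 Proof of Theorem 2

**The construction.** Unless the replacement in step 2 occurs, $|Y-p|\le1/N\le\eta$ and $\|\tilde Z-Z\|_\infty\le1/(2M)\le\eta$. This proves accuracy.

Fix a null distribution, and let $\pi_{j,B}$ be the probability that $p$ is in interval $j$ and $Z\in B$. The quantity $P(p\le x,Z\in B)$ is a signed sum of at most $2^d$ values of the joint distribution function. It is therefore within $2^d\Delta$ of its value under the approximating law of Definition 2. Under that law the cell probabilities are non-decreasing in $j$. Taking second differences in $x$ gives
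$$\pi_{j+1,B}-\pi_{j,B}\ge-2^{d+2}\Delta .$$

The replacement draw gives $(j,B)$ probability $2(j-1)/(N(N-1)M^d)$. After step 2, each increment in $j$ is thus at least
$$-(1-\varepsilon)2^{d+2}\Delta+\frac{2\varepsilon}{N(N-1)M^d},$$
which is zero by (5). So $Y$ is dominant given $\tilde Z$, and Lemma 1 applies. In the stated limit, (5) gives $\varepsilon=(2+o(1))\lambda$, where $\lambda=\Delta/\eta^{d+2}$.

**The lower bound.** Take any $(\eta,\varepsilon)$-accurate kernel with the validity property. Write $x=(x_0,\dots,x_d)$ for its input, $T=(Y,\tilde Z)$ for its output, and $E_x$ for expectation given the input. By the converse in Lemma 1, every $\Delta$-dominant input law satisfies
$$E[\partial_0\chi(T)]\le0\tag{11}$$
for all smooth $\chi\ge0$ compactly supported in $(0,1)^{d+1}$. We apply (11) to input laws with a small bump at $y$, and then average over $y$.

Fix $\theta\in(0,1/2)$ and choose two smooth, compactly supported functions.

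- The function $\varphi:\mathbb R^{d+1}\to[-1,1]$ equals $(1-\theta)(1-2t_0^2)\,t_1\cdots t_d$ on $[-1,1]^{d+1}$.
- The function $\omega\ge0$ is supported in $(0,1)^{d+1}$, with $\partial_0\omega\ge-1$ and $\int\omega\ge\frac12-\theta$. A smooth approximation of $1-y_0$ from below, multiplied by cutoffs in the other coordinates, will do.

Constants in $O(\cdot)$ depend only on these two functions. Put $b=\partial_0\partial_1\cdots\partial_d\varphi$, so that $\int b=0$ and $\partial_0b=-4(1-\theta)$ on $[-1,1]^{d+1}$. With $\gamma=\lambda\eta\|b\|_\infty$, define on the unit cube
$$f(x)=\gamma+\frac{1-\gamma}\eta\,I(x_0>1-\eta),\qquad f_y(x)=f(x)+\lambda\eta\,b\Big(\frac{x-y}\eta\Big).$$

Take $\eta$ and $\lambda$ small enough that $\gamma\le1$, that $\operatorname{supp}\omega\subset\{y_0<1-2\eta\}$, and that the bump is supported inside the open unit cube for all $y\in\operatorname{supp}\omega$. For these $y$, both $f$ and $f_y$ are probability densities. Their distribution functions differ by $\Delta\varphi((x-y)/\eta)$, and $f$ is non-decreasing in $x_0$. So $f_y$ is $\Delta$-dominant.

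Apply (11) to $f_y$ with $\chi=\zeta_\sigma(\cdot-y)$, where $\zeta_\sigma$ is a non-negative mollifier of small radius $\sigma$. Multiply by $\omega(y)$, integrate over $y$, and integrate by parts in $y_0$. Letting $\sigma\to0$, bounded convergence gives
$$\int E_x\Big[\partial_{y_0}\{\omega(y)f_y(x)\}\big|_{y=T}\Big]\,dx\le0 .$$
Expanding the derivative,
$$\lambda\int E_x\Big[-\omega(T)\,(\partial_0b)\Big(\frac{x-T}\eta\Big)\Big]dx\ \le\ \int f(x)\,E_x[-\partial_0\omega(T)]\,dx+O(\lambda\eta).\tag{12}$$

On the right of (12), $-\partial_0\omega$ is at most the indicator of $\operatorname{supp}\omega$. An input with $x_0>1-\eta$ reaches that set with probability at most $\varepsilon$. The right side is therefore at most $\gamma+\varepsilon+O(\lambda\eta)=\varepsilon+O(\lambda\eta)$.

On the left of (12), the integrand is bounded. When $\|T-x\|_\infty\le\eta$, it equals $4(1-\theta)\omega(x)+O(\eta)$. The left side is therefore at least $\lambda\{4(1-\theta)(\frac12-\theta)-O(\eta+\varepsilon)\}$.

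Combining the two bounds,
$$\varepsilon\,(1+O(\lambda))\ge\lambda\,\{2(1-\theta)(1-2\theta)-O(\eta)\}.$$
Let $\eta,\lambda\to0$ and then $\theta\to0$ to conclude that $\liminf\varepsilon^*/\lambda\ge2$. ∎

### A.6 Proof of Theorem 3

**The construction.** Let $E=\{p\le\tau\}$. Given $p=x\in(0,\tau]$, the proxy has density $1/y$ on $[x/(1-\tau),\,ex/(1-\tau)]\subset(0,1]$. Validity of $p$ gives
$$g_z^E(y)\le\frac{P(p\le(1-\tau)y\mid Z=z)}y\le1-\tau\le P(p>\tau\mid Z=z)\le g_z(y).$$
Lemma A.1 applies with $m_z\equiv1-\tau$. The bound on $q$ holds because $F_s$ is non-decreasing in its first argument.

**The lower bound.** Shrinking $\tau$ preserves the hypothesis, so assume $v=C\tau<1$. We first derive two constraints on the kernel.

For $x\le\tau$, take the law $x\delta_x+(1-x)\delta_1$ and $s=I_{(Cx,1]}$. Then $q\le0$ when $p=x$, so (2) at $t=0$ forces
$$K((Cx,1]\mid x)=0.\tag{13}$$

Next, for an interval $B\subset[0,v]$ of length $|B|$, take $s=I_{B\cup(v,1]}$. Then $q\le|B|/(1-v)$ on $\{p\le\tau\}$. So, for every valid $P$,
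$$\int_{(0,\tau]}K(B\mid x)\,P(dx)\le\frac{|B|}{1-v}.\tag{14}$$

Fix $r\in(0,1)$, and let $a_n=\tau r^n$ and $B_n=(Ca_n,Ca_{n-1}]$ for $n\ge1$. Consider the law with density $ea_n/x$ on $[a_n,\tau]$ and its remaining mass at $1$. It is valid because $ea_n\log(x/a_n)\le x$. By (13), $K(B_n\mid x)=0$ for $x\le a_n$. Hence (14) yields
$$\int_0^\tau K(B_n\mid x)\,\frac{dx}x\le\frac{C(1/r-1)}{e(1-v)}.\tag{15}$$

Applying (14) to $x\delta_x+(1-x)\delta_1$ with $B=[0,Ca_m]$, and using (13), we get for $x\le\tau$
$$\sum_{n=1}^mK(B_n\mid x)=1-K([0,Ca_m]\mid x)\ge1-\frac{Ca_m}{x(1-v)}.$$
Integrate this against $dx/x$ over $[a_m,\tau]$ and compare with the sum of (15):
$$m\log(1/r)-\frac C{1-v}\le m\,\frac{C(1/r-1)}{e(1-v)}.$$
Divide by $m$, let $m\to\infty$, and then let $r\uparrow1$. This gives $C\ge e(1-C\tau)$. Letting $\tau\downarrow0$ shows that $C\ge e$. ∎
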